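# On the Locality of Approximate Second-Order Points in Lattice-Structured Equality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Vicente proved that composite-step trust-region algorithms have limit points satisfying the second-order necessary optimality conditions, with large discretized control problems as the intended application. This paper asks whether second-order convergence can be uniform in the size of the problem.

We consider $N$ cells of a $D$-dimensional lattice with nearest-neighbor coupling. We assume globally bounded derivatives, Lipschitz Hessians, a uniformly full-rank Jacobian, nonnegative objective terms, and bounded starting values in each cell. Neither convexity nor second-order sufficiency is assumed. We show that $D+1$ sweeps of an overlapping decomposition, with patches of width $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ independent of $N$, give a point whose residuals are at most $\epsilon$ in every cell and whose reduced Hessian has no eigenvalue below $-\epsilon$. Each component of this point depends only on the data within distance $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$, and this radius is optimal among all methods.

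The patch subproblems are solved globally, at a cost that is independent of $N$ but exponential in the cell dimension and in a power of $1/\epsilon$. We show that exponential dependence on the cell dimension is unavoidable for size-independent methods, and that the trust-region algorithm can need $N$ iterations.

**Key words.** Equality-constrained optimization, second-order necessary optimality conditions, overlapping decomposition, decay of sensitivity, smooth variational principle, lower bounds

**AMS subject classification.** 49M27, 49M37, 90C26, 90C30

## 1. Introduction

The convergence of trust-region algorithms to second-order points goes back to Moré and Sorensen [16]. For equality constraints, Dennis, El-Alem, and Maciel [8] gave a first-order theory of composite-step algorithms, and Dennis and Vicente [9] supplied the second-order theory. Both papers allow quasi-normal steps so that large problems, discretized control problems in particular, can be treated. Worst-case bounds came later; see Goyens, Eftekhari, and Boumal [13] and Dimou and O'Neill [10].

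These results concern one problem at a time, and the bounds are proportional to the initial gap in a merit function. For a control problem with $N$ stages that gap is typically of order $N$. The theory therefore leaves open whether a second-order point can be reached, from a remote start, in a number of iterations that does not grow with the problem.

Let $V\subset\mathbb Z^D$ be a set of $N$ cells, and attach a vector $x_j\in\mathbb R^{n_j}$, $n_j\le d$, to each cell. Consider the equality-constrained optimization problem

$$
\text{minimize } f(x)=\sum_{i\in V}f_i(x)\qquad\text{subject to } C(x)=(c_i(x))_{i\in V}=0, \tag{1.1}
$$

where $f_i$ and the vector $c_i$ depend only on cell $i$ and its neighbors. Discrete-time optimal control is the case $D=1$. Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$ and $\|x\|_\infty=\max_j\|x_j\|$. We call $x$ an *$\epsilon$-second-order point* if, for some $\lambda$,

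$$
\begin{gathered}
\|C(x)\|_\infty\le\epsilon,\qquad \|\nabla_x\ell(x,\lambda)\|_\infty\le\epsilon,\\
v^T\nabla^2_{xx}\ell(x,\lambda)v\ge-\epsilon\|v\|^2\quad\text{for all } v\in\mathcal N(\nabla C(x)^T).
\end{gathered}\tag{1.2}
$$

The residuals must be small in every cell, not merely on average. A method has *radius of dependence* $r$ if, for given $V$ and given parameters, its output $x_j$ is determined by the functions $f_i,c_i$ and the starting values $x_i^0$ in the cells within distance $r$ of $j$.

Size-independent results for (1.1) are known near a strongly regular solution. Shin, Anitescu, and Zavala [19] prove exponential decay of sensitivity under uniform linear independence and uniform strong second-order sufficiency. Under conditions of the same type, Na, Shin, Anitescu, and Zavala [17] prove local linear convergence of an overlapping Schwarz method. Ni et al. [18] globalize such a decomposition with an exact augmented Lagrangian, but their size-independent rate is again local. Without second-order sufficiency, a change of data in one cell can force a change in the solution very far away.

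The main purpose of this paper is to show that, at accuracy $\epsilon$, this influence has finite range, and to determine that range. Our assumptions, A.1–A.4 of Section 2, are smoothness, boundedness, and rank conditions like those of [9], imposed on the whole space and uniformly in $N$. Under them we prove the following.

* An $\epsilon$-second-order point is obtained after $D+1$ sweeps of independent subproblems, each solved globally to a prescribed tolerance. The radius of dependence is $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ (Theorem 4.2). The point nearly minimizes, over the whole space, a small separable perturbation of the merit function (Theorem 4.1).
* For every $D\ge1$, no method that works on the whole class has a radius of smaller order, even if only the first-order conditions are required (Theorem 6.1).
* The algorithm of [9], with exact subproblem solutions, can need $N$ iterations. For any method, a bound on the number of evaluations that is independent of $N$ must be exponential in $d$ (Theorem 6.2).

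The closest work in spirit is that of Balliu et al. [3] in distributed computing. They treat local potential problems with finitely many labels on graphs of bounded degree. With unlimited local computation, they find a locally optimal labeling in $\mathcal O(\log^6N)$ randomized rounds, and their bound is quadratic in the inverse of the smallest improvement. On lattices, speed-up theorems for finite label sets such as [6] can reduce the dependence on $N$ further. We take from [3] the idea of optimizing a region with a margin, so that later phases cannot undo the result. The treatment of unbounded continuous variables, nonlinear constraints, and second-order conditions, as well as the sharp radius, appear to be new.

Several other ingredients are classical. The merit function is a saturated and truncated form of Fletcher's augmented Lagrangian [11], and Lemmas 3.2 and 3.4 are cellwise analogues of estimates in [13]. The truncation rests on the argument of Demko, Moss, and Smith [7]. Smooth perturbations are accumulated as in the variational principle of Borwein and Preiss [4]. Averaging over shifted partitions comes from Hochbaum and Maass [14] and Baker [1]; by itself it approximates optimal values and gives no control at the seams.

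We use the following notation. The norm $\|\cdot\|$ is Euclidean or the associated operator norm. The distance $|i-j|$ between cells is the maximum norm in $\mathbb Z^D$, and $B(i,t)=\{j\in V:|i-j|\le t\}$. Subscripts on $x$ denote cells and superscripts denote sweeps. The set of cells where $s$ is nonzero is $\operatorname{supp}s$, and $s_Q$ equals $s$ on $Q$ and zero elsewhere. We write $J=\nabla C^T$ and $G=JJ^T$.

Section 2 presents the assumptions and the algorithm. Section 3 studies the merit function, and Section 4 contains the convergence theory. Examples follow in Section 5 and lower bounds in Section 6.

## 2. Algorithm and general assumptions

### 2.1. General assumptions

Let $x^0\in\mathbb R^n$ be the starting point and let $\nu\ge1$.

**A.1** The functions $f_i$ and $c_i$ are twice continuously differentiable and depend only on $x_j$, $j\in B(i,1)$.

**A.2** On $\mathbb R^n$, their first and second derivatives are bounded by $\nu$, and their second derivatives are Lipschitz continuous with constant $\nu$.

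**A.3** For all $x\in\mathbb R^n$, the matrix $G(x)$ is nonsingular and $\|G(x)^{-1}\|\le\nu$.

**A.4** For all $i$, $f_i\ge0$ on $\mathbb R^n$, $f_i(x^0)\le\nu$, and $\|c_i(x^0)\|\le\nu$.

The letter $\kappa$ denotes a constant, at least one, that depends only on $\nu$ and $D$ and may change from line to line. Numbered constants $\kappa_0,\kappa_1,\dots$ are of the same kind but fixed. None of them depends on $N$, on $d$, or on the parameters $\eta$ and $R$ introduced below.

### 2.2. Multipliers and merit function

For a vector $v$ of any dimension let

$$
\psi(v)=\sqrt{1+\|v\|^2}-1,\qquad \theta(v)=\nabla\psi(v)=\frac{v}{\sqrt{1+\|v\|^2}} .
$$

Direct computation gives

$$
\tfrac13\min\{\|v\|,\|v\|^2\}\le\psi(v)\le\|v\|,\qquad \|v\|^2=\psi(2+\psi),\qquad \theta'=\sqrt{1-\|\theta\|^2}\,(I-\theta\theta^T). \tag{2.1}
$$

In particular $\|\theta\|<1$, $0\preceq\theta'\preceq I$, and $\|\theta'-I\|\le2\|\theta\|$. Also $\theta''(0)=0$, and the derivatives of $\psi$ of orders one to four are bounded independently of the dimension. We set $\Psi(s)=\sum_j\psi(s_j)$ and $\theta(C)=(\theta(c_i))_{i\in V}$.

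If the norms of the blocks of a matrix sum to at most $a$ along each block row and each block column, then its operator norm is at most $a$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$ (Schur's test). Thus $\|J\|\le3^D\nu$. Put

$$
\Lambda=2\cdot9^D\nu^2,\qquad E=I-G/\Lambda,\qquad b=-J\nabla f/\Lambda,\qquad v^t=E^tb .
$$

By A.3, $\|E\|\le q:=1-1/(\Lambda\nu)$, and $1/2\le q<1$. The least-squares multiplier is $\lambda^{\rm ls}=-G^{-1}J\nabla f=\sum_{t\ge0}v^t$. Given an integer $R\ge6$, we use the truncation

$$
\lambda(x)=\sum_{t=0}^{T}v^t(x),\qquad T=\lfloor (R-6)/4\rfloor .
$$

The merit function is

$$
\Phi(x)=\sum_{i\in V}\phi_i(x),\qquad \phi_i=f_i+\lambda_i^T\theta(c_i)+\rho\,\psi(c_i). \tag{2.2}
$$

The penalty parameter $\rho$ depends only on $\nu$ and $D$ and is fixed in Lemma 3.2. Lemma 3.1 shows that $\phi_i$ depends only on the cells in $B(i,2T+3)$, a set of diameter at most $R$.

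### 2.3. Decomposition algorithm

Let $L=6(D+1)^2R$. For $k=0,\dots,D$, the $k$-th grid consists of the hyperplanes on which some coordinate belongs to $6(D+1)Rk+L\mathbb Z$. Let $g_k(j)$ be the distance from cell $j$ to this grid.

The grid divides space into cubes of side $L$. The cells of one cube with $g_k(j)\ge R$ form a *patch* of sweep $k$. A patch has at most $L^D$ cells. Two patches of the same sweep are at least $2R$ apart, so no $\phi_i$ involves both.

**Algorithm 2.1.**

1. Choose $\eta\in(0,1/2]$ and an integer $R\ge\max\{6,1/\eta\}$. Set $\Phi_0(x)=\Phi(x)+\eta\Psi(x-x^0)$.
2. For $k=0,\dots,D$ do

   2.1. For every patch $Q$ of sweep $k$, in parallel, compute $s^Q$ supported in $Q$ such that
   $$
   \Phi_k(x^k+s^Q)\le\Phi_k(x^k+s)+e^{-R}\quad\text{for all } s \text{ supported in } Q. \tag{2.3}
   $$

   2.2. Set $x^{k+1}=x^k+\sum_Qs^Q$.

   2.3. Set $\Phi_{k+1}(x)=\Phi_k(x)+\eta\Psi(x-x^{k+1})$.
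3. Return $x^{D+1}$ and $\lambda(x^{D+1})$.

The proximal terms are kept from one sweep to the next. They provide the margin that protects earlier work.

To describe the part of the lattice that has been settled, set $S_0=\emptyset$ and

$$
h_k=\max_{l<k}g_l,\qquad S_k=\{j\in V:\ h_k(j)\ge3kR\},\qquad k=1,\dots,D+1 .
$$

The functions $g_k$ and $h_k$ are integer valued and $1$-Lipschitz. Each coordinate of a cell is at distance less than $3(D+1)R$ from at most one of the sets $6(D+1)Rk+L\mathbb Z$. There are $D$ coordinates and $D+1$ grids, so

$$
S_{D+1}=V. \tag{2.4}
$$

## 3. Properties of the merit function

We say that a function has *smoothness* $a$ if its derivative is bounded by $a$ and is Lipschitz continuous with constant $a$, with $x$ measured in $\|\cdot\|_\infty$. Let $\beta=\frac1{16}\log(1/q)$.

**Lemma 3.1.** *Under A.1–A.4, the block $v_i^t$ depends only on the cells in $B(i,2t+3)$. It is bounded by $\kappa e^{-8\beta t}$ and has smoothness $\kappa e^{-8\beta t}$. Moreover, for all $x$ and $z$,*

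$$
\|\lambda\|_\infty\le\kappa,\quad \|\lambda-\lambda^{\rm ls}\|_\infty\le\kappa e^{-\beta R},\quad \Big\|\frac{\partial\lambda_i}{\partial x_j}\Big\|\le\kappa e^{-\beta|i-j|},\quad \|G^{-1}z\|_\infty\le\kappa\|z\|_\infty . \tag{3.1}
$$

*Proof.* The block $E_{ij}$ vanishes if $|i-j|>2$ and depends only on $B(i,1)\cup B(j,1)$. The block $b_j$ depends only on $B(j,3)$. This proves the first assertion and shows that $v_i^t=(E^t\tilde b)_i$, where $\tilde b=b_{B(i,2t)}$.

By A.2 and Schur's test, $E$ has smoothness $\kappa$ as a map into matrices with the spectral norm. In the Euclidean norm, $\tilde b$ is bounded by $\kappa(t+1)^{D/2}$ and has that smoothness. Now apply the product rule. The value, the derivative, and the variation of the derivative of $E^t\tilde b$ are sums of at most $(t+1)^2$ products, each containing at least $t-2$ factors of norm at most $q$. The resulting bound is
$$\kappa(t+1)^{2+D/2}q^{t-2}\le\kappa q^{t/2}=\kappa e^{-8\beta t}.$$

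The first three inequalities in (3.1) follow by summing over all $t$, over $t>T$, and over $2t+3\ge|i-j|$, respectively. For the last one, write $G^{-1}=\Lambda^{-1}\sum_tE^t$. A block row of $E^t$ has at most $(4t+1)^D$ nonzero blocks, each of norm at most $q^t$. ∎

The next lemma fixes the penalty parameter.

**Lemma 3.2.** *Under A.1–A.4, there is a $\rho$, depending only on $\nu$ and $D$, with the following property. If $\xi:=\|\nabla\Phi(x)\|_\infty+e^{-\beta R}\le1/2$, then*

$$
\|C(x)\|_\infty\le2\xi\qquad\text{and}\qquad\|\nabla_x\ell(x,\lambda(x))\|_\infty\le\kappa\xi .
$$

*Proof.* Differentiating (2.2) gives

$$
\nabla\Phi=\nabla_x\ell(x,\lambda)+\rho J^T\theta(C)+z,\qquad z=J^T(\theta'(C)-I)\lambda+(\lambda')^T\theta(C), \tag{3.2}
$$

where $\theta'(C)$ is block diagonal. By (3.1), $\|z\|_\infty\le\kappa\|\theta(C)\|_\infty$. Multiply (3.2) by $G^{-1}J$ and use $G^{-1}J\nabla_x\ell=\lambda-\lambda^{\rm ls}$. We obtain

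$$
\rho\|\theta(C)\|_\infty\le\kappa_0\big(\xi+\|\theta(C)\|_\infty\big),
$$

with $\kappa_0$ independent of $\rho$. Take $\rho=2\kappa_0$. Then $\|\theta(C)\|_\infty\le\xi\le1/2$, and hence $\|C\|_\infty\le2\xi$. The second bound follows from (3.2). ∎

From now on $\rho$ has this value. For a partition $\mathcal P$ of $V$, let $r_j$ be the distance from $j$ to the nearest cell in a different part, with $r_j=\infty$ if there is none. The following lemma says that a step of any length can be cut into pieces, at a price paid only near the cuts.

**Lemma 3.3.** *Under A.1–A.4, each block $\nabla_j\Phi$ is bounded by $\kappa$ and is Lipschitz continuous with constant $\kappa$ in $\|\cdot\|_\infty$, and*

$$
-\kappa\le\phi_i(x)\le\kappa(1+\|x-x^0\|_\infty). \tag{3.3}
$$

*For all $x$, $s$, and $\mathcal P$,*

$$
\Big|\Phi(x+s)-\Phi(x)-\sum_{Q\in\mathcal P}\big[\Phi(x+s_Q)-\Phi(x)\big]\Big|\le\kappa_1\sum_{j\in V}e^{-\beta r_j}\psi(s_j). \tag{3.4}
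$$

*The gradient bounds and (3.4) also hold for every $\Phi_k$.*

*Proof.* Write $\phi_i=\sum_{t=0}^T\phi_{i,t}$, where $\phi_{i,t}=(v_i^t)^T\theta(c_i)$, with $f_i+\rho\psi(c_i)$ added when $t=0$. By Lemma 3.1, $\phi_{i,t}$ depends only on $U=B(i,2t+3)$ and has smoothness $a_t=\kappa e^{-8\beta t}$. For each $t$, a given cell lies in at most $(4t+7)^D$ of the sets $U$. Summing over $i$ and $t$ gives the gradient bounds. Inequality (3.3) follows from A.2, A.4, and (3.1).

Consider the contribution of $\phi_{i,t}$ to the left side of (3.4). It vanishes if $U$ lies in one part. Otherwise let $\sigma=\max_{j\in U}\|s_j\|$. At most $|U|$ parts meet $U$, so the contribution is at most $2|U|a_t\sigma$. The linear Taylor terms cancel, so it is also at most $2|U|a_t\sigma^2$. By (2.1), it is at most $6|U|a_t\sum_{j\in U}\psi(s_j)$.

If $U$ contains $j$ and meets two parts, then $4t+6\ge r_j$. The total coefficient of $\psi(s_j)$ is therefore at most

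$$
\kappa\sum_{t:\,4t+6\ge r_j}(4t+7)^{2D}e^{-8\beta t}\le\kappa_1e^{-\beta r_j}.
$$

The proximal terms have bounded first and second derivatives in each cell. They are sums of functions of single cells, so they contribute nothing to the left side of (3.4). ∎

The function $\Phi$ need not be twice differentiable. Near the feasible set, the role of its Hessian is played by

$$
H(x)=\nabla^2_{xx}\ell(x,\lambda(x))+\lambda'(x)^TJ(x)+J(x)^T\lambda'(x)+\rho J(x)^TJ(x).
$$

**Lemma 3.4.** *Under A.1–A.4, $\sum_j|i-j|\,\|H_{ij}\|\le\kappa$ for all $i$, and*

$$
\big|\Phi(x+s)+\Phi(x-s)-2\Phi(x)-s^TH(x)s\big|\le\kappa\big(\|C(x)\|_\infty+\|s\|_\infty\big)\|s\|^2 . \tag{3.5}
$$

*Proof.* The first claim follows from A.1, A.2, and (3.1).

For the second, write $\Delta F=F(x+s)+F(x-s)-2F(x)$. Fix $i$ and $t$, and let $U$, $\sigma$, and $a_t$ be as in the previous proof. Set $\mu=(\|c_i(x)\|+\sigma)\sigma^2$ and $w=\theta\circ c_i$.

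The functions $f_i$, $\psi\circ c_i$, and $w$ have Lipschitz second derivatives. Since $\theta(0)=0$, $\theta'(0)=I$, and $\theta''(0)=0$, we have $w'=c_i'+\mathcal O(\|c_i\|)$ and

$$
\Delta f_i=f_i''[s,s]+\mathcal O(\mu),\qquad \Delta(\psi\circ c_i)=\|c_i's\|^2+\mathcal O(\mu),\qquad \Delta w=c_i''[s,s]+\mathcal O(\mu).
$$

For $v=v_i^t$ we have $\|\Delta v\|\le a_t\sigma^2$, and therefore

$$
\begin{aligned}
\Delta(v^Tw)&=(\Delta v)^Tw(x)+v(x)^T\Delta w+\sum_\pm\big(v(x\pm s)-v(x)\big)^T\big(w(x\pm s)-w(x)\big)\\
&=v^Tc_i''[s,s]+2(v's)^T(c_i's)+\mathcal O(a_t\mu).
\end{aligned}
$$

The implied constants depend only on $\nu$ and $D$. Summed over $i$ and $t$, the main terms give $s^THs$. The errors give the right side of (3.5), because $\sigma\le\|s\|_\infty$, $\sigma^2\le\sum_{j\in U}\|s_j\|^2$, and $\sum_t(4t+7)^Da_t\le\kappa$. ∎

## 4. Global convergence

We prove by induction on $k$ that, for small numbers $\tau_k$,

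$$
\Phi_k(x^k+s)\ge\Phi_k(x^k)+\frac\eta2\Psi(s)-\tau_k|\operatorname{supp}s|\qquad\text{for all } s\text{ supported in } S_k. \tag{4.1}
$$

Neither the length of $s$ nor the diameter of its support is restricted. The case $k=0$ is trivial. We begin with a crude bound on the steps. Let $p=(D+1)^2$.

**Lemma 4.1.** *Let A.1–A.4 hold and let $Q$ be a patch of sweep $k$. If $s$ is supported in $Q$ and $\Phi_k(x^k+s)\le\Phi_k(x^k)+1$, then*

$$
\Psi(s)\le\kappa R^p\qquad\text{and}\qquad\|s\|_\infty\le\kappa R^p .
$$

*In particular, each subproblem has a minimizer, and $s^Q$ satisfies these bounds.*

*Proof.* Let $M_k=1+\max_{l\le k}\|x^l-x^0\|_\infty$. At most $\kappa R^D$ of the functions $\phi_i$ involve $Q$, and by (3.3) each decreases by at most $\kappa M_k$. The proximal terms of the cells of $Q$ are nonnegative, and their sum at $x^k$ is at most $\kappa R^DM_k$. At $x^k+s$, the term centered at $x^k$ equals $\eta\Psi(s)$. Hence $\eta\Psi(s)\le\kappa R^DM_k$.

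Since $1/\eta\le R$ and $\|s\|_\infty\le1+\Psi(s)$, both $\Psi(s)$ and $M_{k+1}$ are at most $\kappa R^{D+1}M_k$. The claim follows from $M_0=1$ and $k\le D$. ∎

The next lemma is the central step. Although the subproblems are solved globally, a sweep hardly moves the cells that lie well inside the settled region. Define

$$
\kappa_2=\kappa_1\sum_{t\in\mathbb Z}e^{-\beta|t|/2},\qquad \alpha=\frac{\eta}{12\kappa_2}.
$$

Since $\kappa_2\ge4/\beta$, we have $\alpha\le\beta/2$.

**Lemma 4.2.** *Let A.1–A.4 hold, let $R>1/\alpha$ and $1\le k\le D$, and suppose that (4.1) holds with $\tau_k\ge e^{-\alpha R}$. Then*

$$
\|x_j^{k+1}-x_j^k\|\le\kappa R^p\sqrt{\tau_k}\qquad\text{whenever } h_k(j)\ge(3k+1)R .
$$

*Proof.* Cells outside the patches do not move. Fix a patch $Q$, and write $s=s^Q$ and $\psi_j=\psi(s_j)$. Let $\pi_j$ be the projection of $h_k(j)-3kR$ onto $[0,R]$. This is an integer-valued $1$-Lipschitz function of $j$.

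For $t\in\{1,\dots,R\}$, partition $V$ into $A=\{j:\pi_j\ge t\}$ and its complement. Then $A\subset S_k$ and $r_j\ge|\pi_j-t|$. The step $s-s_A$ is admissible in (2.3). Together with (3.4), this gives

$$
e^{-R}\ge\Phi_k(x^k+s)-\Phi_k(x^k+s-s_A)\ge\Phi_k(x^k+s_A)-\Phi_k(x^k)-\kappa_1\sum_je^{-\beta|\pi_j-t|}\psi_j .
$$

Apply (4.1) to $s_A$ and use $e^{-R}\le\tau_k$. We obtain

$$
\frac\eta2\sum_{j:\,\pi_j\ge t}\psi_j\le2L^D\tau_k+\kappa_1\sum_je^{-\beta|\pi_j-t|}\psi_j . \tag{4.2}
$$

Multiply (4.2) by $e^{\alpha t}$ and sum over $t$. Since $\alpha\le\beta/2$, the coefficient of $\psi_j$ on the right is at most $\kappa_2e^{\alpha\pi_j}$. This is at most $3\kappa_2$ if $\pi_j\le1/\alpha$.

If $\pi_j>1/\alpha$, then more than $1/\alpha$ integers $t\in[1,\pi_j]$ satisfy $e^{\alpha t}\ge e^{\alpha\pi_j}/3$. The coefficient of $\psi_j$ on the left is then at least
$$\frac{\eta}{6\alpha}e^{\alpha\pi_j}=2\kappa_2e^{\alpha\pi_j}.$$
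Consequently,

$$
\kappa_2\sum_{j:\,\pi_j>1/\alpha}e^{\alpha\pi_j}\psi_j\le2L^DRe^{\alpha R}\tau_k+3\kappa_2\Psi(s).
$$

For a cell with $\pi_j=R$, Lemma 4.1 now yields

$$
\psi_j\le2L^DR\,\tau_k+3e^{-\alpha R}\Psi(s)\le\kappa R^p\tau_k .
$$

Finally, $\|s_j\|^2=\psi_j(2+\psi_j)$ and $2+\psi_j\le\kappa R^p$. ∎

We can now enlarge the settled region.

**Lemma 4.3.** *Let A.1–A.4 hold, and let $R>\max\{1/\alpha,\ 4D\kappa_1/(\beta\eta)\}$. If (4.1) holds for some $k\le D$ with $e^{-\alpha R}\le\tau_k\le1$, then it holds for $k+1$ with $\tau_{k+1}=\kappa_3R^{p+D}\sqrt{\tau_k}$.*

*Proof.* Suppose first that $s\ne0$ is supported in $S_{k+1}$ and that its support has diameter less than $R$. We claim that

$$
\Phi_k(x^{k+1}+s)-\Phi_k(x^{k+1})\ge-\tau_{k+1}. \tag{4.3}
$$

Choose $j\in\operatorname{supp}s$. By the definition of $S_{k+1}$, one of two cases occurs.

*Case I.* $g_k(j)\ge3(k+1)R$. Then $\operatorname{supp}s$ lies in a single patch $Q$ of sweep $k$. No term of $\Phi_k$ involves two patches, so the left side of (4.3) equals $\Phi_k(x^k+s^Q+s)-\Phi_k(x^k+s^Q)$. By (2.3), this is at least $-e^{-R}$.

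*Case II.* $k\ge1$ and $h_k(j)\ge3(k+1)R$. The function $F(x)=\Phi_k(x+s)-\Phi_k(x)$ depends only on the cells in $B(j,2R)$, and the blocks of its gradient are bounded by $\kappa$. On that ball $h_k\ge(3k+1)R$, so Lemma 4.2 gives
$$|F(x^{k+1})-F(x^k)|\le\kappa R^{p+D}\sqrt{\tau_k}.$$
Also $\operatorname{supp}s\subset S_k$, so (4.1) gives $F(x^k)\ge-R^D\tau_k$.

In both cases (4.3) holds for a suitable $\kappa_3$.

Now let $s$ be any step supported in $S_{k+1}$. Partition $\mathbb Z^D$ periodically into cubes with $R$ points on a side. At most $|\operatorname{supp}s|$ of the pieces of $s$ are nonzero, and (4.3) applies to each of them. By (3.4),

$$
\Phi_k(x^{k+1}+s)-\Phi_k(x^{k+1})\ge-\tau_{k+1}|\operatorname{supp}s|-\kappa_1\sum_je^{-\beta r_j}\psi(s_j).
$$

Average this inequality over the $R^D$ translates of the partition. In each of the $2D$ coordinate directions, the number of moves needed to leave the cube containing $j$ is uniformly distributed on $\{1,\dots,R\}$. The mean of $e^{-\beta r_j}$ is thus at most

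$$
\frac{2D}R\sum_{t\ge1}e^{-\beta t}\le\frac{2D}{\beta R}\le\frac{\eta}{2\kappa_1}.
$$

The cuts therefore cost at most $\frac\eta2\Psi(s)$. Passing from $\Phi_k$ to $\Phi_{k+1}$ adds $\eta\Psi(s)$ to the left side, which proves (4.1) for $k+1$. ∎

Our first theorem is a smooth variational principle in which both the point and the perturbation are computed locally.

**Theorem 4.1.** *Let A.1–A.4 hold. There is a constant $\kappa_4$ such that, if $R\ge\kappa_4\eta^{-1}\log\eta^{-1}$, the output $x=x^{D+1}$ of Algorithm 2.1 satisfies*

$$
\Phi_{D+1}(x+s)\ge\Phi_{D+1}(x)+\frac\eta2\Psi(s)-\eta^{D+3}|\operatorname{supp}s|\qquad\text{for all } s\in\mathbb R^n . \tag{4.4}
$$

*The difference $\Phi_{D+1}-\Phi$ is a sum of convex functions of the single cells, each with gradient and Hessian bounded by $(D+2)\eta$.*

*Proof.* Let $K=\kappa_3R^{p+D}$, $\tau_0=e^{-\alpha R}$, and $\tau_{k+1}=K\sqrt{\tau_k}$. By induction,

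$$
e^{-\alpha R}\le\tau_k\le K^2e^{-\alpha R/2^k}.
$$

Recall that $\alpha$ is a fixed multiple of $\eta$. If $\kappa_4$ is large enough, then $R$ satisfies the requirement of Lemma 4.3 and $\tau_k\le\eta^{D+3}$ for all $k\le D+1$. Apply that lemma $D+1$ times and use (2.4). The last assertion follows from (2.1). ∎

We now state the main result. An *evaluation* means computing all the $f_i$ and $c_i$, with their derivatives, at one point of $\mathbb R^n$.

**Theorem 4.2.** *Let A.1–A.4 hold and let $0<\epsilon\le1/2$. There are constants $\kappa_5$ and $\kappa_6$, depending only on $\nu$ and $D$, such that Algorithm 2.1 with*

$$
\eta=\epsilon/\kappa_5,\qquad R=\lceil\kappa_6\,\epsilon^{-1}\log\epsilon^{-1}\rceil
$$

*has the following properties.*

(i) *The output $x$ is an $\epsilon$-second-order point, with multiplier $\lambda(x)$.*

(ii) *Every feasible $z$ satisfies $f(x)\le f(z)+\epsilon\big(N+\sum_j\|z_j-x_j\|\big)$.*

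(iii) *The subproblems can be solved in such a way that the radius of dependence is at most $\kappa\,\epsilon^{-1}\log\epsilon^{-1}$ and the number of evaluations is at most $\exp(\kappa dR^{D+1})$, whatever the value of $N$.*

*Proof.* (i) Apply (4.4) to a gradient step in the single cell $j$. Since $\nabla_j\Phi_{D+1}$ is Lipschitz continuous, we get $\|\nabla_j\Phi_{D+1}(x)\|^2\le\kappa\eta^{D+3}$. Hence $\|\nabla\Phi(x)\|_\infty\le\kappa\eta$. We may also assume that $e^{-\beta R}\le\eta$. For $\kappa_5$ large, Lemma 3.2 applies and gives

$$
\|C(x)\|_\infty+\|\nabla_x\ell(x,\lambda(x))\|_\infty\le\kappa\eta . \tag{4.5}
$$

Let $l=\lceil1/\eta\rceil$. Take $s$ with $\|s\|=\eta$, supported in a cube with $l$ points on a side. Adding (4.4) for $s$ and $-s$ gives

$$
\Phi(x+s)+\Phi(x-s)-2\Phi(x)\ge-(D+2)\eta\|s\|^2-2\eta^{D+3}l^D\ge-\kappa\eta\|s\|^2 .
$$

By (3.5) and (4.5), $s^THs\ge-\kappa\eta\|s\|^2$. By homogeneity, this holds for every $s$ supported in such a cube.

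Now take any $v\in\mathbb R^n$, cut it along a periodic partition into these cubes, and average over the $l^D$ translates. Cells $i$ and $j$ are separated by at most a fraction $D|i-j|/l$ of the translates. Lemma 3.4 and the symmetry of $H$ give

$$
v^THv\ge-\kappa\eta\|v\|^2-\frac Dl\sum_{i,j}|i-j|\,\|H_{ij}\|\,\|v_i\|\,\|v_j\|\ge-\kappa\eta\|v\|^2 .
$$

If $Jv=0$, then $v^THv=v^T\nabla^2_{xx}\ell(x,\lambda(x))v$. Thus (1.2) holds once $\kappa_5$ is large and $\kappa_6$ is then chosen large enough for Theorem 4.1.

(ii) For feasible $z$ we have $\Phi(z)=f(z)$. By (3.1) and (4.5), $\Phi(x)\ge f(x)-\kappa\eta N$. Theorem 4.1 gives
$$\Phi(x)\le\Phi(z)+(D+2)\eta\sum_j\|z_j-x_j\|+\eta N.$$
These three facts prove (ii) for $\kappa_5$ large.

(iii) By Lemma 4.1, a minimizer of each subproblem lies in a product of balls of radius $\kappa R^p$. The objective of the subproblem has Lipschitz constant $\kappa R^D$ in $\|\cdot\|_\infty$. Each ball has a net of mesh $e^{-R}/(\kappa R^D)$ with at most $e^{\kappa dR}$ points. The best point of the product net, with a fixed rule for ties, therefore satisfies (2.3).

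The product net has at most $\exp(\kappa dR^{D+1})$ points. Patches of one sweep do not interact, so one evaluation tests one net point in every patch. This proves the bound on evaluations.

A subproblem involves only the data and the earlier iterates within distance $R$ of its patch. Each sweep thus increases the radius of dependence by at most $L+R$, and the total is at most $(D+1)(L+R)\le\kappa R$. ∎

Part (iii) is a sensitivity statement for nonconvex problems. Suppose that the data of one cell are changed by any amount compatible with A.1–A.4. Then the new output is an $\epsilon$-second-order point of the new problem, and it agrees exactly with the old output beyond distance $\kappa\epsilon^{-1}\log\epsilon^{-1}$.

## 5. Examples

### 5.1. Discretized optimal control problems

Split $x_j=(y_j,u_j)$ into states and controls, so that $J=(C_y\ \ C_u)$ with $C_y$ square. Since $G\succeq C_yC_y^T$, Assumption A.3 holds if $C_y^{-1}$ is bounded uniformly in $x$ and $N$. This is the uniform version of the hypothesis used in [9, Section 4.1].

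For discrete-time dynamics, take $D=1$ and $c_j=y_j-F_j(y_{j-1},u_j)$, with $y_0$ given. If $\|\partial F_j/\partial y\|\le\gamma<1$, then $\|C_y^{-1}\|\le1/(1-\gamma)$.

For a semilinear elliptic equation, take $c_j=(Ay)_j+F_j(y_j,u_j)$, where $A\succeq0$ is the standard finite-difference matrix of $-\Delta$ with a fixed spacing. If $\partial F_j/\partial y\ge\gamma>0$, then $\|C_y^{-1}\|\le1/\gamma$.

In both cases Theorem 4.2 applies whenever A.1, A.2, and A.4 hold. The costs and the dependence on the controls may be nonconvex. Here large $N$ means a long horizon or a large domain. Refining the mesh makes $\nu$ grow, and we claim no uniformity in that limit.

### 5.2. Graphs of polynomial growth

The set $V$ is arbitrary, and $f_i$ and $c_i$ need not use all their neighbors. Krauthgamer and Lee [15] proved that a graph whose balls of radius $r>1$ have at most $r^a$ vertices is a subgraph of $\mathbb Z^D$ with maximum-norm adjacency, where $D$ depends only on $a$. Given such an embedding, Theorem 4.2 applies to problems on these graphs, with distances measured in the lattice.

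## 6. Lower bounds

The problems in this section have $V=\{1,\dots,N\}$, which can be placed on a line in any $\mathbb Z^D$. They have $x_j=(y_j,u_j)$ with $y_j$ scalar, constraints $c_j=y_j$, starting states $y^0=0$, and an objective that depends only on $u$. Thus $G=I$, and the first-order part of (1.2) implies $\|\nabla_uf\|_\infty\le\epsilon$. All these problems satisfy A.1–A.4 with one absolute constant $\nu=\nu_*$.

### 6.1. The radius of dependence

We construct a chain in which each cell is forced to copy the sign of its predecessor; a discrete forcing chain is used in [3]. In our chain the first $P$ cells accumulate a coupling strength of order $P$, and the later cells lose only a fraction of about $1/P$ of it per step. This geometric decay produces the logarithm.

**Theorem 6.1.** *Let $0<\epsilon\le1/16$ and $P=\lfloor1/(8\epsilon)\rfloor$. Suppose that a method returns a point satisfying the first-order conditions in (1.2) for every problem that satisfies A.1–A.4 with $\nu=\nu_*$. Then its radius of dependence is at least $\lfloor P\log P\rfloor$.*

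*Proof.* Let $N=P+\lfloor P\log P\rfloor$, and define

$$
\begin{aligned}
&A_j=P, && w_j=j/2, && \gamma_j=1 &&\text{for } j\le P,\\
&A_j=P(1+1/P)^{P-j}, && w_j=A_j/2, && \gamma_j=0 &&\text{for } j>P .
\end{aligned}
$$

The sequence $A_j$ is nonincreasing, $A_N\ge1$, and $w_j\le A_j/2$. Since $4\epsilon\le1/(2P)$,

$$
w_j+\gamma_j\ge w_{j+1}+4\epsilon A_{j+1}\qquad\text{for } j<N. \tag{6.1}
$$

Fix a smooth nondecreasing function $\omega$ with $\omega(t)=\operatorname{sign}t$ for $|t|\ge1$. Let $u_j$ be scalar, and put $t_j=u_j/A_j$ and $\omega_j=\omega(t_j)$. For $\sigma\in\{-1,1\}$, set $\omega_0=\sigma$ and

$$
f_j=w_j(1-\omega_{j-1}\omega_j)+2\epsilon A_j\,\psi(t_j-2\omega_{j-1})+\gamma_j(1-\sigma\omega_j),\qquad u_j^0=-A_j .
$$

Then $f_j\ge0$ and $f_j(x^0)\le4$. As a function of $(t_{j-1},t_j)$, the quotient $f_j/A_j$ has derivatives of orders one to three bounded by an absolute constant. Since $A_{j-1}\ge A_j\ge1$, Assumption A.2 holds with an absolute constant.

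Suppose that $\|\nabla_uf\|_\infty\le\epsilon$. We show by induction that $\sigma t_j>1$, and hence $\omega_j=\sigma$, for all $j$. Assume $\omega_{j-1}=\sigma$. Using $|\omega|\le1$, $|\psi'|\le1$, and (6.1), we find

$$
\sigma\frac{\partial f}{\partial t_j}\le-\omega'(t_j)\big(w_j+\gamma_j-w_{j+1}-4\epsilon A_{j+1}\big)+2\epsilon A_j\psi'(\sigma t_j-2)\le2\epsilon A_j\psi'(\sigma t_j-2),
$$

where the terms with index $j+1$ are absent if $j=N$. If $\sigma t_j\le1$, then $\psi'(\sigma t_j-2)\le-1/\sqrt2$. This gives $|\partial f/\partial u_j|\ge\sqrt2\,\epsilon$, a contradiction.

Thus $u_N$ must have the sign $\sigma$. The problems for $\sigma=1$ and $\sigma=-1$ have the same data in all cells $j>P$, so the radius of dependence is at least $N-P$. ∎

Theorems 4.2 and 6.1 show that, for fixed $D\ge1$ and $\nu\ge\nu_*$, the optimal radius is $\Theta(\epsilon^{-1}\log\epsilon^{-1})$.

The number of sweeps is also the least possible for schemes whose patches have bounded diameter and are nonadjacent within each sweep. Take $V$ to be a large cube and a starting point that must be changed in every cell. Color each cell by a sweep that changes it. If $D$ colors sufficed, the $D$-dimensional Hex theorem [12] would give a path of one color joining opposite faces of $V$. That path would lie in a single patch, which is impossible.

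### 6.2. Iterations and evaluations

The last theorem explains why Algorithm 2.1 searches its patches globally. It adapts the zero-chain and random-direction technique of Carmon, Duchi, Hinder, and Sidford [5], hiding one direction inside each cell so that the lattice structure is kept.

**Theorem 6.2.** *Let $\epsilon\le1/10$, and consider problems with $N$ cells that satisfy A.1–A.4 with $\nu=\nu_*$.*

(i) *There is a problem with $d=2$ on which the algorithm of [9], with exact Hessians and exact solutions of its tangential subproblems, needs at least $N$ iterations to reach an $\epsilon$-second-order point. This holds for any choice of trust radii.*

(ii) *Let $d-1\ge32\log(2N^2)$. For every randomized method that learns about the problem through at most $N-1$ evaluations, there is a problem on which it fails to return an $\epsilon$-second-order point with probability at least $1/2$.*

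*Proof.* Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. For unit vectors $a_j\in\mathbb R^{d-1}$, put $t_0=1$, $t_j=a_j^T\theta(u_j)$, and

$$
f_j=\psi(u_j)+4-2\chi(t_{j-1})(1+t_j),\qquad u^0=0 .
$$

Assumptions A.1–A.4 hold with a constant independent of $N$ and $d$.

We first show that $\|\nabla_uf\|_\infty\le1/10$ implies $t_j\ge1/2$ for all $j$. Suppose instead that $t_{j-1}\ge1/2$ and $t=t_j<1/2$. Write $z=\theta(u_j)$ and $w=\sqrt{1-\|z\|^2}$. By (2.1),

$$
\nabla_{u_j}f=(1+\mu wt)z-\mu w\,a_j,\qquad \mu=2+2\chi'(t_j)(1+t_{j+1})\ge2,
$$

with $\mu=2$ if $j=N$. The component along $a_j$ gives $t-\mu w(1-t^2)\ge-1/10$. Hence $t\ge-1/10$, and then $\mu w\le4/5$.

It follows that $1+\mu wt\ge0.92$, so the component of $z$ orthogonal to $a_j$ has norm at most $1/9$. Therefore $w^2\ge1-\frac14-\frac1{81}$ and $w>4/5$. This gives $\mu<1$, a contradiction.

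We also use the following observation. If $t_j<1/4$ for all $j\ge k$ at some point, then near that point

$$
f_j=\psi(u_j)+4\qquad\text{for all } j>k. \tag{6.2}
$$

(i) Take $a_j=1$. The iterates remain feasible, and each trial step minimizes the quadratic Taylor model of $f$ over a Euclidean ball in the variables $u$. Suppose that $u_j=0$ for all $j\ge k$. By (6.2), the cells $j>k$ enter the model only through $\frac12\sum_{j>k}\|s_j\|^2$, so the step vanishes in those cells. By induction, $u_N=0$ throughout the first $N-1$ iterations, and none of these iterates satisfies (1.2).

(ii) Choose the $a_j$ independently and uniformly on the unit sphere. We may assume that the method makes exactly $N-1$ evaluations, and we regard its output as its $N$-th point.

Consider an auxiliary run in which the $k$-th evaluation is answered with $f_j$ replaced by $\psi(u_j)+4$ for all $j>k$. In this run the $k$-th point is independent of $a_k,\dots,a_N$. For any fixed $z$ with $\|z\|\le1$, the spherical cap bound [2, Lemma 2.2] gives

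$$
\Pr\big(a_j^Tz\ge1/4\big)\le e^{-(d-1)/32}.
$$

Hence, with probability at least $1-N^2e^{-(d-1)/32}\ge1/2$, the $k$-th point has $t_j<1/4$ for all $k\le j\le N$. On this event, (6.2) shows by induction that the true run coincides with the auxiliary run. Its output then has $t_N<1/4$ and violates (1.2). Averaging over the $a_j$ yields one problem with the stated failure probability. ∎

By part (ii), a bound on evaluations that holds for all $N$ is at least $\lfloor e^{(d-1)/64}/\sqrt2\rfloor$. Together with Theorem 4.2(iii), this shows that the best such bound is $e^{\Theta(d)}$ for fixed $D$, $\nu\ge\nu_*$, and $\epsilon\le1/10$.

## 7. Concluding remarks

Under A.1–A.4, approximate second-order points of lattice-structured problems can be computed from local data, without convexity or second-order sufficiency. A total of $D+1$ sweeps suffices, and the optimal radius of dependence is $\Theta(\epsilon^{-1}\log\epsilon^{-1})$. The trust-region algorithm of [9] does not share this uniformity, since it may have to follow a front across the whole lattice.

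The result is structural, and Algorithm 2.1 is not proposed as a practical solver. Its constants are large, and our bound on the cost of a subproblem is exponential in a power of $1/\epsilon$. We do not know whether that cost can be made polynomial in $1/\epsilon$ for fixed $d$. Assumptions A.2 and A.3 are needed on the whole space because the subproblems take long steps. We have not treated problems that are regular only near the feasible set, or problems with inequality constraints.

## References

[1] B. S. Baker, *Approximation algorithms for NP-complete problems on planar graphs*, J. ACM, 41 (1994), pp. 153–180.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.

[3] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela, *Distributed algorithms for potential problems*, arXiv:2507.12038.

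[4] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[6] Y.-J. Chang, T. Kopelowitz, and S. Pettie, *An exponential separation between randomized and deterministic complexity in the LOCAL model*, SIAM J. Comput., 48 (2019), pp. 122–143.

[7] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

[8] J. E. Dennis, M. El-Alem, and M. C. Maciel, *A global convergence theory for general trust-region-based algorithms for equality constrained optimization*, SIAM J. Optim., 7 (1997), pp. 177–207.

[9] J. E. Dennis and L. N. Vicente, *On the convergence theory of trust-region-based algorithms for equality-constrained optimization*, SIAM J. Optim., 7 (1997), pp. 927–950. Also Tech. Rep. TR94-36, Rice University.

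[10] N. Dimou and M. J. O'Neill, *A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization*, arXiv:2604.02747.

[11] R. Fletcher, *A class of methods for nonlinear programming with termination and convergence properties*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, 1970.

[12] D. Gale, *The game of Hex and the Brouwer fixed-point theorem*, Amer. Math. Monthly, 86 (1979), pp. 818–827.

[13] F. Goyens, A. Eftekhari, and N. Boumal, *Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian*, arXiv:2204.01448.

[14] D. S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, J. ACM, 32 (1985), pp. 130–136.

[15] R. Krauthgamer and J. R. Lee, *The intrinsic dimensionality of graphs*, Combinatorica, 27 (2007), pp. 551–585.

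[16] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[17] S. Na, S. Shin, M. Anitescu, and V. M. Zavala, *On the convergence of overlapping Schwarz decomposition for nonlinear optimal control*, arXiv:2005.06674.

[18] R. Ni, H. Wang, S. Na, S. Shin, and M. Anitescu, *Parallel sequential quadratic programming with overlapping graph decomposition and exact augmented Lagrangian*, arXiv:2402.17170.

[19] S. Shin, M. Anitescu, and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, SIAM J. Optim., 32 (2022), pp. 1156–1183.
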